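# A Short Proof of Parametric Recovery for Non-Parametric Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Kirshner and Givan (2012) enlarge an exponential family by one $\ell_1$-penalized kernel feature per observation. They prove that when the original family contains the true density, the added parameters vanish asymptotically and the others converge to the truth. We give a short, self-contained proof based on Jensen's inequality and one elementary tail bound. It needs fewer assumptions, and it shows that almost surely the added parameters are eventually exactly zero. We also show that their second theorem, on pointwise consistency for general densities, is false as stated, and we prove an $L^1$ substitute.

## 1 Introduction

A parametric density estimator makes good use of a small sample when its model is right, while a kernel density estimator (KDE) offers protection when the model is wrong. Yuan et al. (2012) combine the two. They add to an exponential family a kernel centered at each observation, and fit the result by the relaxed maximum entropy method of Dudík et al. (2007).

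Their first theorem (Theorem 3.1 there), which is our main subject, says that this estimator recovers a correctly specified parametric model. Theirs is the only earlier proof that we know. It starts from consistency of the parametric maximum likelihood estimator (MLE), and uses equicontinuity to obtain uniform convergence of the fitted densities. It then applies the uniform convergence theorem of Nadaraya (1965) for KDEs. These steps show that the parametric fit satisfies the added constraints, and maximum entropy duality finishes the argument.

We keep the insight that the added constraints become slack, but use none of these four results. Jensen's inequality shows that near the true parameter, a nonzero kernel coefficient costs more in penalty than it gains in likelihood. The same inequality, with concavity, rules out maximizers farther away. The devices are classical. Comparing a penalized likelihood locally with its value at zeroed coefficients appears in Fan and Li (2001, Lemma 1), who use a Taylor expansion in fixed dimension. Trapping an optimizer by convexity is the method of Hjort and Pollard (1993, Lemma 2). Our tail bound is Bernstein's argument.

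The second theorem of Yuan et al. (Theorem 3.2 there) asserts pointwise consistency for every uniformly continuous density. It cannot be proved at its stated strength, because it has a counterexample. We give one, and then prove $L^1$ consistency when the constraints are tightened slowly enough. The short proof does not depend on these two additions.

Section 2 fixes notation. Section 3 defines the estimator and states the results, and Section 4 discusses their scope. Appendix A contains the proofs, with all of the main proof in Section A.1.

## 2 Exponential Family

Densities are taken with respect to Lebesgue measure on $\mathcal X\subseteq\mathbb R^m$. A base function $q\ge0$ and statistics $t:\mathcal X\to\mathbb R^d$ define the family $\mathcal{EF}_t$ of densities

$$f^E(x\mid\lambda)=\frac{q(x)e^{\langle\lambda,t(x)\rangle}}{Z(\lambda)},\qquad Z(\lambda)=\int_{\mathcal X}q\,e^{\langle\lambda,t\rangle}<\infty .$$

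Convergence of parameters presupposes that the density determines $\lambda$. We therefore take the family to be minimal: for $u\neq0$, the function $\langle u,t\rangle$ is not almost everywhere constant on $\{q>0\}$. Remark 1 covers the non-minimal case.

Let $x^1,x^2,\dots$ be i.i.d. with density $f$. We write $E_n\varphi=\frac1n\sum_{j\le n}\varphi(x^j)$, and $E_g\varphi=\int\varphi g$ for a density $g$. In $E_g$ the sample is held fixed, even when $\varphi$ depends on it. The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the sample.

## 3 Non-parametric Exponential Family

### 3.1 Motivation

A kernel feature centered at $x^i$ lets the model move mass toward or away from that point. Per unit of its coefficient, the gain in likelihood is at most the gap between the empirical and model means of the feature. The cost is a fixed price $\beta$. Under a correct model all the gaps should fall below $\beta$, so no kernel feature should be used. Only $n$ gaps matter, and a union bound can control them.

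### 3.2 Formulation

Let $K$ be a bounded probability density on $\mathbb R^m$, and let $H=H_n$ be a deterministic positive definite bandwidth matrix with determinant $|H|$. The augmented statistics $t_a=(t_a^1,\dots,t_a^n)$ are

$$t_a^i(x)=K_H(x^i;x)=|H|^{-1/2}K\big(H^{-1/2}(x^i-x)\big).$$

With $b_n=|H|^{-1/2}\sup K$, they satisfy

$$0\le t_a^i\le b_n,\qquad \int_{\mathcal X}t_a^i\le1. \tag{1}$$

Yuan et al. (2012) seek the density $g$ of least relative entropy $KL(g\,\|\,q)$ subject to

$$E_gt=E_nt,\qquad |E_gt_a^i-E_nt_a^i|\le\beta\quad(i=1,\dots,n). \tag{2}$$

Their *MLE solution* of this problem is defined as follows. For $\theta=(\lambda,a)\in\mathbb R^d\times\mathbb R^n$, let $f_\theta=q\,e^{\langle\lambda,t\rangle+\langle a,t_a\rangle}/Z(\lambda,a)$, where $Z(\lambda,a)$ is the normalizing integral. The penalized log-likelihood is

$$l(\lambda,a)=\langle\lambda,E_nt\rangle+\langle a,E_nt_a\rangle-\ln Z(\lambda,a)-\beta\|a\|_1 , \tag{3}$$

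which is concave by Hölder's inequality. The estimator is $f_n^{NE}=f_{\hat\theta_n}$, where $\hat\theta_n=(\tilde\lambda_n,\tilde\lambda_{a,n})$ is any maximizer of $l$.

### 3.3 Theoretical Properties

**Theorem 3.1.** *Let $f=f^E(\cdot\mid\lambda^\star)\in\mathcal{EF}_t$, and fix $\beta>0$. Assume that*

1. *$f$ and $t$ are bounded,*
2. *$n|H|^{1/2}/\ln n\to\infty$.*

*Then, almost surely, for all large $n$ a maximizer of $l$ exists and every maximizer has $\tilde\lambda_{a,n}=0$. Moreover, $\tilde\lambda_n\to\lambda^\star$ almost surely.*

This contains Theorem 3.1 of Yuan et al. (2012), which concludes that $\tilde\lambda^i_{a,n}\to0$ for all $i$ and $\tilde\lambda_n\to\lambda^\star$, in probability. They assume that $\mathcal X$ is compact, $t$ is continuous and the family is uniformly equicontinuous. Then $f$ and $t$ are continuous on a compact set, which gives Assumption 1. They also assume that $K$ has bounded variation and that $\sum_ne^{-\gamma n|H|}<\infty$ for every $\gamma>0$. The series condition forces $n|H|\to\infty$, so $n|H|^{1/2}\ge\sqrt n$ for large $n$, which gives Assumption 2.

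Theorem 3.2 of Yuan et al. (2012) asserts that $f_n^{NE}(x)\to f(x)$ in probability for every $x\in\mathcal X$. It assumes that $f$ and $K_H$ are uniformly continuous on $\mathcal X$, that $K_H$ is bounded with $K_H(x)\prod_jx_j\to0$ at infinity, and that $|H|^{1/2}\to0$ and $n|H|^{1/2}\to\infty$. The restatement in their appendix adds $\beta\to0$. The next example meets all of these conditions.

**Theorem 3.2.** *Let $\mathcal X=[0,1]$, $f=q=1$, $t(x)=x$, $K(x)=\frac12e^{-|x|}$ and $H=h^2$. Assume that*

1. *$h\to0$ and $nh\to\infty$,*
2. *$\beta=\beta_n>0$ and $(nh)^2\beta_n\to0$.*

*Then $f_n^{NE}$ exists almost surely, and*

$$\liminf_{n\to\infty}\ \mathbb E\int_0^1(f-f_n^{NE})_+\ \ge\ e^{-4}.$$

*In particular, $f_n^{NE}(x)$ fails to converge in probability to $f(x)$ on a set of positive measure.*

One admissible choice is $h=n^{-4/5}$ and $\beta_n=n^{-1/2}$. Tight constraints make the estimator follow the individual spacings of the sample, although the bandwidth spans many of them. The gap in the original argument lies in its Corollary A.5 and its use of Lemma A.8. Both apply a statement about one fixed continuous density to $f_n^{NE}$, whose modulus of continuity changes with $n$. Rakhlin and Zhai (2019) prove a related inconsistency result for regression by Laplace kernel interpolation.

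Consistency does hold in $L^1$ if $\beta_n$ stays above the sampling noise.

**Theorem 3.3.** *Let $f$ be a bounded density, not necessarily in $\mathcal{EF}_t$, and let $H=h^2I$. Assume that*

1. *$t$ has a finite, nonsingular covariance matrix under $f$,*
2. *$KL(f\,\|\,f^E(\cdot\mid\lambda_0))<\infty$ for some $\lambda_0$,*
3. *$h\to0$, $0<\beta_n\to0$ and $nh^m\beta_n^2/\ln n\to\infty$.*

*Then $f_n^{NE}$ exists with probability tending to one, and $\int|f_n^{NE}-f|\to0$ in probability.*

The proof deduces convergence of densities from convergence of entropies, as in the theory of best entropy estimates (Borwein and Lewis, 1991).

## 4 Discussion and Conclusions

Parametric recovery follows from one comparison, inequality (4) below, between the penalized likelihood with and without its kernel terms. Compactness, equicontinuity and bounded variation play no role, and the kernel enters only through (1).

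Outside the parametric family, the rate at which $\beta_n$ decreases matters. Theorem 3.3 has different hypotheses and a different mode of convergence from the false statement it replaces. We have not determined which schedules for $\beta_n$ give pointwise consistency.

## A Proofs

### A.1 Theorem 3.1

We first bound the sampling error $\Delta_n=\max_{i\le n}|E_nt_a^i-E_ft_a^i|$.

**Lemma A.1.** *If $f\le M$ and $0<\eta\le2M$, then $\mathbb P(\Delta_n>\eta)\le2n\exp\big(1-n\eta^2/(4Mb_n)\big)$.*

*Proof.* Fix $i$, condition on $x^i$, and put $Y_j=t_a^i(x^j)-E_ft_a^i$. By (1), all $|Y_j|\le b_n$, and the $Y_j$ with $j\ne i$ are independent and centered with variance at most $Mb_n$. Let $s=\eta/(2Mb_n)$, so that $|sY_j|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm sY_j}\le e^{s^2Mb_n}$ for $j\ne i$. Also $e^{\pm sY_i}\le e$. Markov's inequality gives

$$\mathbb P\Big(\pm\sum_jY_j>n\eta\Big)\le\exp\big(1+ns^2Mb_n-ns\eta\big)=\exp\Big(1-\frac{n\eta^2}{4Mb_n}\Big).$$

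Sum over both signs and all $i$. ∎

**Proof of Theorem 3.1.** Subtracting a constant from $t$ does not change $l$, so assume $E_ft=0$. By Assumption 2, the bound in Lemma A.1 is summable in $n$ for each $\eta$. The Borel–Cantelli lemma and the law of large numbers give $\Delta_n\to0$ and $E_nt\to0$ almost surely. Fix a sample sequence with both properties, and put

$$L(u,a)=l(\lambda^\star+u,a)-l(\lambda^\star,0),\qquad f_u=f^E(\cdot\mid\lambda^\star+u)=\frac{f\,e^{\langle u,t\rangle}}{E_fe^{\langle u,t\rangle}} .$$

Since $f$ and $t$ are bounded, $f_u\to f$ uniformly as $u\to0$. Take any $r>0$ small enough that $\sup|f_u-f|\le\beta/3$ whenever $|u|\le r$. For these $u$, (1) gives $|E_{f_u}t_a^i-E_ft_a^i|\le\beta/3$. Hence, once $\Delta_n\le\beta/3$, Jensen's inequality yields, for all $|u|\le r$ and all $a$,

$$\begin{aligned}L(u,a)-L(u,0)&=\langle a,E_nt_a\rangle-\ln E_{f_u}e^{\langle a,t_a\rangle}-\beta\|a\|_1\\&\le\langle a,E_nt_a-E_{f_u}t_a\rangle-\beta\|a\|_1\ \le\ -\tfrac{\beta}{3}\|a\|_1 .\end{aligned} \tag{4}$$

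By minimality and the strict form of Jensen's inequality, $\kappa=\min_{|u|=r}\ln E_fe^{\langle u,t\rangle}$ is positive. It does not depend on $n$. Once also $r|E_nt|<\kappa$, (4) gives, for $|u|=r$ and all $a$,

$$L(u,a)\le L(u,0)=\langle u,E_nt\rangle-\ln E_fe^{\langle u,t\rangle}<0=L(0,0).$$

By concavity along rays from the origin, $L(u,a)<0$ whenever $|u|\ge r$.

Together with (4), this shows that the maximizers of $L$ are exactly the points $(u,0)$ where $u$ maximizes the continuous function $L(\cdot,0)$ on the ball $|u|\le r$. Thus, for all large $n$, maximizers exist and each has $\tilde\lambda_{a,n}=0$ and $|\tilde\lambda_n-\lambda^\star|<r$. As $r$ can be arbitrarily small, the theorem follows. ∎

*Remark 1.* If the family is not minimal, $l$ is almost surely constant along the subspace $V$ of directions $u$ for which $\langle u,t\rangle$ is constant $f$-almost everywhere. The same proof with $u\in V^\perp$ gives $\tilde\lambda_{a,n}=0$ and convergence of $\tilde\lambda_n$ modulo $V$.

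Yuan et al. also allow $\lambda$ to be confined to a set $\mathcal C$ containing $\lambda^\star$. A maximizer over $\mathcal C\times\mathbb R^n$ has $L\ge0$, hence $|u|<r$, hence $a=0$ by (4). So this case is covered too.

*Remark 2.* Boundedness of $t$ was needed only to ensure that $Z$ is finite near $\lambda^\star$ and that $f_u\to f$ uniformly. The proof therefore also covers the full Gaussian family on $\mathbb R^m$, which the original hypotheses exclude.

### A.2 Theorem 3.2

Three Laplace kernels can be combined into a function with small support. This is the simplest "kernel packet" of Chen et al. (2022), and we derive the form that we need. Write $K_h(x)=e^{-|x|/h}/(2h)$.

**Lemma A.2.** *Let $y_-<y_0<y_+$, with both gaps at least $2/n$. There is a function $\varphi=\sum_{j\in\{-,0,+\}}c_jK_h(\cdot-y_j)$ with $\varphi(y_0)=1$ that lies between zero and the piecewise linear hat function with support $[y_-,y_+]$ and peak $1$ at $y_0$. It satisfies*

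$$\int\varphi\ge2h\tanh\frac1{nh},\qquad\sum_j|c_j|\le2h\coth\frac1{nh}.$$

*Proof.* Set $\varphi=0$ outside $[y_-,y_+]$. On a gap of length $D$, set $\varphi=\sinh(z/h)/\sinh(D/h)$, where $z$ is the distance from the outer endpoint. This piece is convex, so it lies below the hat function. Its integral is $h\tanh(D/2h)$, and the absolute values of its two end slopes sum to $h^{-1}\coth(D/2h)$.

Away from the three points, $\varphi=h^2\varphi''$. As distributions, therefore, $\varphi-h^2\varphi''=\sum_jc_j\delta_{y_j}$, where $c_j$ is $-h^2$ times the jump of $\varphi'$ at $y_j$. Since $K_h-h^2K_h''=\delta_0$, convolving with $K_h$ gives the representation of $\varphi$. Both bounds follow from $D\ge2/n$. ∎

**Proof of Theorem 3.2.** For $\theta=(\lambda,a)\ne0$, put $v(x)=\lambda x+\langle a,t_a(x)\rangle$. As $c\to\infty$,

$$l(c\theta)/c\ \to\ E_nv-\max_{[0,1]}v-\beta_n\|a\|_1 .$$

The limit is negative if $a\ne0$. It is also negative if $a=0$, because the sample mean lies in $(0,1)$ almost surely. The closed convex set $\{l\ge l(0)\}$ thus contains no ray from the origin, and so is compact. Hence $l$ has a maximizer. The first-order conditions there say that $f_n^{NE}$ satisfies (2).

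Let $y_1<\dots<y_n$ be the ordered sample. Call $i\in\{2,\dots,n-1\}$ *isolated* if both gaps adjacent to $y_i$ are at least $2/n$, and let $N$ count the isolated indices. The $n+1$ spacings are uniformly distributed on a simplex, so $\mathbb EN=(n-2)(1-4/n)^n$ for $n\ge4$.

For an isolated $i$, let $\varphi_i$ be the function of Lemma A.2 for $y_{i-1},y_i,y_{i+1}$. Then $E_n\varphi_i=1/n$, and (2) gives

$$\int\varphi_i\,(1-f_n^{NE})\ \ge\ 2h\tanh\frac1{nh}-\frac1n-2\beta_nh\coth\frac1{nh}\ =\ \frac{1-o(1)}n .$$

The $o(1)$ term is deterministic, and the last step uses $nh\to\infty$ and $(nh)^2\beta_n\to0$. The hat functions sum to at most one, so $0\le\sum_i\varphi_i\le1$. Therefore

$$\mathbb E\int_0^1(1-f_n^{NE})_+\ \ge\ (1-o(1))\frac{\mathbb EN}n\ \to\ e^{-4}.$$

If $f_n^{NE}(x)\to1$ in probability for almost every $x$, the left side would tend to zero by bounded convergence. ∎

### A.3 Theorem 3.3

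Replacing $q$ by $f^E(\cdot\mid\lambda_0)$ only shifts $\lambda$ and adds a constant to $l$. We may thus assume that $q$ is a probability density with $J=KL(f\,\|\,q)<\infty$, and also that $E_ft=0$. Assumption 3 gives $b_n/n\to0$ and $n\beta_n^2\to\infty$. With Lemma A.1, it also gives $\mathbb P(\Delta_n>\beta_n/4)\to0$.

**Lemma A.3.** *For every $\xi>0$, $\mathbb P(\sup l\ge J-\xi)\to1$.*

*Proof.* The function $\rho=\ln(f/q)$ is $f$-integrable. For $k,\varepsilon>0$, put

$$S=\{f\ge\varepsilon,\ |\rho|\le k\},\qquad\varphi=(k+\rho)\mathbf 1_S,\qquad a_i=\frac{\varphi(x^i)}{nf(x^i)},\qquad G_n=\langle a,t_a\rangle .$$

Then $0\le\varphi\le2k$, $\varphi\in L^1(\mathbb R^m)$, and $0\le a_i\le C/n$ with $C=2k/\varepsilon$.

For each $x$, $G_n(x)$ is a sum of independent terms in $[0,Cb_n/n]$. Its mean $\int\varphi(y)K_H(y;x)\,dy$ is at most $2k$, and tends to $\varphi$ in $L^1(\mathbb R^m)$ because $h\to0$. Its variance is at most $2kCb_n/n$. Bounded convergence for the finite measure $(f+q)\,dx$ gives

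$$\mathbb E\int(G_n-\varphi)^2(f+q)\to0 .$$

In particular, $E_fG_n\to E_f\varphi$ in probability. Since $e^y\le1+2y$ on $[0,1]$, independence gives $\mathbb Ee^{2G_n(x)}\le e^{8k}$ for all $x$ once $n$ is large. From $|e^{G_n}-e^\varphi|\le|G_n-\varphi|(e^{G_n}+e^\varphi)$ and the Cauchy–Schwarz inequality, we get $E_qe^{G_n}\to E_qe^\varphi$ in probability.

Finally, $|E_nG_n-E_fG_n|\le C\Delta_n$, the penalty is at most $C\beta_n$, and $E_qe^\varphi\le e^k+1$. Thus, in probability,

$$l(0,a)\ \to\ E_f\varphi-\ln E_qe^\varphi\ \ge\ E_f[\rho\mathbf 1_S]-kE_f\mathbf 1_{S^c}-\ln(1+e^{-k}).$$

Since $E_f|\rho|<\infty$, the right side tends to $J$ when first $\varepsilon\to0$ and then $k\to\infty$. ∎

**Proof of Theorem 3.3.** Let $\tau=t\,\mathbf 1_{\{|t|\le R\}}$, with $R$ so large that $\Gamma=E_f[t\tau^{\top}]$ is invertible. The function $\psi=\Gamma^{-1}(\tau-E_f\tau)$ is bounded, with $E_f\psi=0$ and $E_f[t\psi^{\top}]=I$. For small $w\in\mathbb R^d$, then, $g_w=(1+\langle w,\psi\rangle)f$ is a density with $E_{g_w}t=w$. As $w\to0$, the difference $g_w-f$ is $O(|w|)$ both uniformly and in $L^1$, and $KL(g_w\,\|\,q)\to J$ by dominated convergence.

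Put $w_n=E_nt$. By Chebyshev's inequality, $w_n/\beta_n\to0$ in probability. Together with (1) and the bound on $\Delta_n$, this shows that with probability tending to one, $\max_i|E_nt_a^i-E_{g_w}t_a^i|\le\beta_n/2$ for all $w$ in a ball around $w_n$. We work on this event. For such $w$ and any $\theta=(\lambda,a)$ with $Z(\theta)<\infty$, comparing (3) with $E_{g_w}\ln(f_\theta/q)$ gives

$$l(\theta)\le KL(g_w\,\|\,q)-KL(g_w\,\|\,f_\theta)+\langle\lambda,w_n-w\rangle-\tfrac{\beta_n}2\|a\|_1 . \tag{5}$$

Taking $w-w_n$ of small fixed length in the direction of $\lambda$ shows that $l(\theta)\to-\infty$ as $|\theta|\to\infty$. By Fatou's lemma $l$ is upper semicontinuous, so it has a maximizer. Taking $w=w_n$ and $\theta=\hat\theta_n$ in (5) gives

$$0\le KL(g_{w_n}\,\|\,f_n^{NE})\le KL(g_{w_n}\,\|\,q)-\max l .$$

Since $KL(g_{w_n}\,\|\,q)\to J$ in probability, Lemma A.3 shows that $KL(g_{w_n}\,\|\,f_n^{NE})\to0$ in probability. Pinsker's inequality, $\int|g-p|\le\sqrt{2KL(g\,\|\,p)}$, and the convergence $\int|g_{w_n}-f|\to0$ complete the proof. ∎
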